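# Minimax Efficiency of Model Selection Procedures in Linear Regression without an Adequate Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Mallows' $C_p$, with the variance estimated from the largest model, is asymptotically optimal if that model is small relative to the sample size or has vanishing bias. We ask what can be achieved when neither holds. Then no procedure is asymptotically optimal, and we determine the minimax ratio of the loss of the selected model to that of the best model. In the mean, this ratio is an explicit constant, the same for all model classes of polynomial size. In probability it depends on the class, and we compute it for nested classes. Both ratios are attained. The best penalty in the generalized $C_p$-criterion is smaller than 2. For ordered regressors and unrestricted bias, every penalty proportional to the dimension is strictly suboptimal, however it is calibrated from the data.

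*AMS 2020 subject classifications:* Primary 62J05; secondary 62C20.

*Key words:* Model selection, inadequate models, unknown variance, asymptotic optimality, minimax ratio.

## 1 Introduction

Consider observations

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

written as $y=\mu+\varepsilon$, with independent centred errors of unknown variance $\sigma^2>0$. Nothing is assumed about $f$. Both $f$ and the design may change with $n$, so $\mu$ runs through an arbitrary sequence of vectors.

There are $p_n<n$ linearly independent regressors. A model is a nonempty set $m\subseteq m_1=\{1,\dots,p_n\}$, and $P_m$ is the projection onto the span of its regressors. We put $P=P_{m_1}$, $t_m=|m|/n$ and $\gamma_n=p_n/n$. The loss, bias and risk of $m$ are

$$L_n(m)=\tfrac1n\|\mu-P_my\|^2,\qquad \Delta_n(m)=\tfrac1n\|\mu-P_m\mu\|^2,\qquad R_n(m)=\Delta_n(m)+\sigma^2t_m .$$

Their minima over a class $M_n$ containing $m_1$ are denoted by $l_n$, $\delta_n$ and $r_n$. A selection procedure $\hat m$ is *asymptotically optimal* if $L_n(\hat m)/l_n\to1$ in probability.

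Let $RSS(m)=n^{-1}\|y-P_my\|^2$ and $\hat\sigma^2=RSS(m_1)/(1-\gamma_n)$. We write $\hat m_\kappa$ for a minimizer of the generalized $C_p$-criterion

$$GC_p(m)=RSS(m)+\kappa\,t_m\hat\sigma^2 . \tag{1.2}$$

The choice $\kappa=2$ gives the $C_p$-criterion of Mallows (1973). Other criteria have the form $\psi(t_m)RSS(m)$:

- FPE (Akaike, 1970), with $\psi(t)=(1+t)/(1-t)$;
- GCV (Craven and Wahba, 1979), with $\psi(t)=(1-t)^{-2}$;
- SH (Shibata, 1981), with $\psi(t)=1+2t$;
- GIC (Nishii, 1984), with $\psi(t)=\exp(a_nt)$, which includes AIC and BIC;
- generalized full cross-validation, GFCV (Droge, 1996), with $\psi(t)=(1+t)^2$.

Droge (2003) studied these criteria without assuming that any model is adequate, that is, free of bias. The variance estimate is then biased:

$$\tau_n^2:=E\hat\sigma^2=\sigma^2+\delta_n/(1-\gamma_n).$$

His Theorem 3.5 shows that $C_p$ is nevertheless asymptotically optimal, under standard regularity conditions, if $\gamma_n\to0$. When $\gamma_n\to\gamma\in(0,1)$, that theorem needs $\delta_n\to0$. This leaves the case in which the largest model is both large and biased. *How close to optimality can a procedure come in that case, and which procedure comes closest?*

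Here is the answer for ordered regressors, $M_n^N=\{\{1\},\{1,2\},\dots,m_1\}$, with no restriction on the bias. The smallest bound on $L_n(\hat m)/l_n$ that can be guaranteed asymptotically is

$$\frac12\left(1+\sqrt{\frac{1+7\gamma}{1-\gamma}}\right)\ \text{ if }\gamma\le\tfrac12,\qquad\qquad \frac1{1-\gamma}\ \text{ if }\gamma\ge\tfrac12 . \tag{1.3}$$

This holds for every error distribution with finite moments. At $\gamma=1/2$ the value is 2, whereas $C_p$ guarantees 3. The best penalty in (1.2) is then $\kappa=\sqrt2$, which guarantees $1+\sqrt2$.

Section 2 solves the problem for general classes and for any prescribed bound on the relative bias of $\hat\sigma^2$. Section 3 compares the usual criteria with the optimum, and Section 4 discusses earlier work. The proofs are collected in the appendix.

## 2 Minimax properties of selection procedures

### 2.1 Notions and preliminary results

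Throughout, $\varepsilon_i=\sigma e_i$, where the $e_i$ are independent with a fixed distribution $F$ having mean 0, variance 1 and finite moments of all orders. For some $c$, the class satisfies

$$m_1\in M_n,\qquad \gamma_n\to\gamma\in(0,1),\qquad \min_{m\in M_n}t_m\to0,\qquad |M_n|=O(n^c). \tag{2.1}$$

Following Li (1987) and Droge (2003), we consider parameters for which

$$\sum_{m\in M_n}[nR_n(m)]^{-q}\to0\quad\text{for some natural number }q. \tag{2.2}$$

For nested classes this just means $nr_n\to\infty$. Under (2.2), $C_p$ with known variance is asymptotically optimal. Every loss of efficiency found below is therefore caused by not knowing $\sigma$.

We measure inadequacy by $v_n=\sigma^2/\tau_n^2\in(0,1]$. Fix $u\in[0,1)$. Let $\Theta_u$ consist of all pairs of a number $\sigma>0$ and a sequence of vectors $\mu$ such that (2.2) holds and $v_n\ge u$ for large $n$. Thus $u=0$ leaves the bias unrestricted, while $u$ near 1 says that $m_1$ is nearly adequate. Procedures may be randomized and may depend on $F$, $u$ and the class.

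**Definition.** The *ratio in probability* and the *ratio in the mean* of $\hat m$ are

$$\rho_P(\hat m)=\inf\{\rho\ge1:\ \Pr(L_n(\hat m)>\rho\,l_n)\to0\text{ throughout }\Theta_u\},$$

$$\rho_E(\hat m)=\sup_{\Theta_u}\ \limsup_{n\to\infty}\ EL_n(\hat m)/r_n .$$

The value 1 corresponds to asymptotic optimality and to the mean efficiency of Shibata (1983), respectively.

Put $A(v)=(1-v)(1-\gamma)+v\gamma$, $A=A(u)$ and $H=2(1-u)\gamma/A$. The results involve three constants:

$$\rho_0=\max\Big\{1,\frac{1-u}A\Big\},\qquad \rho_2=\frac{1-u+\sqrt{(1-u)^2+4\gamma A}}{2A},$$

$$\rho_1=\begin{cases}\Big(1-\dfrac{2(1-u)\gamma}{(\sqrt A+\sqrt\gamma)^2}\Big)^{-1}&\text{if }(1-2u)\gamma\le1/2,\\[2mm] (1-u)/A&\text{otherwise.}\end{cases}$$

Note that $\rho_1>1$ and $A\rho_2=1-u+\gamma/\rho_2$. Since $1-u+\gamma=(1+H)A$, we have $1<\rho_2<1+H$.

We first record the effect of the biased variance estimate on (1.2).

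**Proposition 2.1** *Let $\kappa>1$, and assume (2.2) and $v_n\to v\in[0,1]$. With $\theta(v)=[1-v+(\kappa-1)\gamma]/A(v)$,*

$$E\big(L_n(\hat m_\kappa)/r_n-\max\{\theta(v),1/\theta(v)\}\big)_+\to0 .$$

Next we introduce a deterministic problem. For $\nu\in\mathbb R^n$ and $w\in[0,1]$ let

$$B(m)=\tfrac1n\|\nu-P_m\nu\|^2,\qquad K_w(m)=B(m)+(1-w)(1-t_m)+wt_m,\qquad k_w=\min_{m\in M_n}K_w(m).$$

To interpret this, suppose that $y$ equals $\nu$ plus white noise of variance one. Suppose also that a share $w$ of this variance is due to error, while the rest belongs to the regression function. Then $K_w(m)$ is the risk of $m$, and the data need not reveal $w$. We therefore define

$$V_n(\nu)=\min_{m\in M_n}\max\Big\{\frac{K_u(m)}{k_u},\frac{K_1(m)}{k_1}\Big\},\qquad V=\limsup_{n\to\infty}\ \sup_\nu V_n(\nu). \tag{2.3}$$

We also need a randomized choice. Let $m^\circ$ minimize $K_1$, let $m'$ minimize $K_u$, and put $d=t_{m'}-t_{m^\circ}$. If $d>0$, let $s=1+[B(m^\circ)-B(m')]/d$. Set

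$$\alpha(s)=\frac{(s-2u)\gamma}{A},\qquad \beta(s)=\frac{2-s}{s-1},\qquad \pi=\frac{\alpha(s)}{\alpha(s)+\beta(s)}, \tag{2.4}$$

except that $\pi=0$ if $d=0$ or $s\le1$. The proof of the next lemma shows that $d\ge0$ and $\pi\in[0,1]$.

**Lemma 2.1**

*(i) Uniformly in $\nu$ and $w\in[u,1]$,*
$$(1-\pi)K_w(m^\circ)+\pi K_w(m')\le(\rho_1+o(1))\,k_w .$$

*(ii) We have $\rho_0\le\rho_1\le V\le\rho_2$.*

*(iii) For some constant $C$ and uniformly in $\nu$, $V_n(\nu)\le\rho_0+Ck_1+o(1)$.*

### 2.2 The minimax ratios

Our procedures start from the largest variance that the data permit. Let $\xi_n=n^{-1/4}$. Say that a pair $(\bar\mu,\bar\sigma)\in\mathbb R^n\times[0,\infty)$ *fits* if

$$|RSS(m)-\bar S(m)|\le\xi_n\bar S(m)\ \text{ for all }m\in M_n,\quad\text{where }\bar S(m)=\tfrac1n\|\bar\mu-P_m\bar\mu\|^2+\bar\sigma^2(1-t_m).$$

The set of fitting pairs contains $(y,0)$. It is closed, semialgebraic, and bounded modulo the intersection of the model spaces. So we can choose measurably a fitting pair with maximal $\bar\sigma$. If $\bar\sigma>0$, compute the quantities of Subsection 2.1 for $\nu=\bar\mu/\bar\sigma$. The procedures $\hat m_P$ and $\hat m_E$ are defined as follows.

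- If $\bar\sigma=0$ or $k_1\le1/\ln n$, both equal the $C_p$ choice $\hat m_2$.
- Otherwise $\hat m_P$ is a model attaining $V_n(\nu)$, while $\hat m_E$ equals $m'$ with probability $\pi$ and $m^\circ$ with probability $1-\pi$.

For the lower bounds we assume that

$$u=0\quad\text{or}\quad F\text{ is normal.} \tag{2.5}$$

**Theorem 2.1**

*(i) We have $\rho_P(\hat m_P)\le V$ and $\rho_E(\hat m_E)\le\rho_1$.*

*(ii) Under (2.5), every procedure $\hat m$ satisfies $\rho_P(\hat m)\ge V$ and $\rho_E(\hat m)\ge\rho_1$.*

Since $V\ge\rho_1>1$, for normal errors no procedure is asymptotically optimal on $\Theta_u$, however close $u$ is to 1. The restriction $\delta_n\to0$ in Droge's theorem therefore cannot be removed by changing the criterion.

### 2.3 Nested models and orthonormal regressors

The minimax ratio in the mean depends on the class only through $\gamma$. We now show that $V$ depends on its structure.

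Call $M_n$ *nested* if it is totally ordered by inclusion. For such a class, every nonnegative nonincreasing function of $m$ is the bias function of some vector. Hence

$$\bar\sigma^2=\min_{m\subsetneq\tilde m}\frac{RSS(m)/(1-\xi_n)-RSS(\tilde m)/(1+\xi_n)}{t_{\tilde m}-t_m},$$

where $\tilde m$ may also be the saturated model, with $t_{\tilde m}=1$ and $RSS(\tilde m)=0$. This is a regularized smallest mean square in the analysis of variance. One may take

$$B(\tilde m)=\min_{m\subseteq\tilde m}\Big\{\frac{RSS(m)}{(1-\xi_n)\bar\sigma^2}-1+t_m\Big\},$$

so both procedures are explicit.

Suppose that $\{t_m:m\in M_n\}$ converges in Hausdorff distance to a closed set $T$. Write $\lfloor x\rfloor_T=\max\{t\in T:t\le x\}$ and $b=(1-2u)_+$.

**Theorem 2.2** *For such a nested class, $V=\inf\{\rho\ge1:\varphi(\rho)\le\rho A\}$, where*

$$\varphi(\rho)=\sup_{0\le x<\gamma/\rho}\big\{1-u+x-b\lfloor(\rho-1)x\rfloor_T\big\}.$$

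**Corollary 2.1** *In Theorem 2.2, $V=\rho_2$ if $u\ge1/2$ or $T=\{0,\gamma\}$. If $u<1/2$ and $M_n=M_n^N$, then*

$$V=\rho_N:=\max\Big\{\frac{1-u}{A},\ \frac12+\sqrt{\frac14+H}\Big\}<\rho_2 .$$

Taking $u=0$ gives (1.3). For $u<1/2$, models of intermediate size serve as insurance. They may reduce $RSS$ no more than pure noise would, but they reduce the loss if that apparent noise is mostly signal.

The lower end of the interval $[\rho_1,\rho_2]$ is attained as well.

**Proposition 2.2** *Let the regressors be orthonormal. Split $\{2,\dots,p_n\}$ into $\lfloor\log_2n\rfloor$ blocks of maximal size $o(n)$, and let $M_n$ consist of all unions of $\{1\}$ with some of these blocks. Then $V=\rho_1$.*

## 3 Application to some criteria

### 3.1 The generalized $C_p$-criterion

The bound of Proposition 2.1 is sharp for every class and every $F$.

**Theorem 3.1** *For $\kappa>1$,*

$$\rho_P(\hat m_\kappa)=\rho_E(\hat m_\kappa)=\max\Big\{\frac{1-u+(\kappa-1)\gamma}{A},\ \kappa-1,\ \frac1{\kappa-1}\Big\}.$$

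*For $\kappa=2$ this equals $1+H$. Its minimum is $\rho_2$, attained only at $\kappa^*=1+1/\rho_2<2$.*

The excess $H$ of $C_p$ is the harmonic mean of $\gamma/(1-\gamma)$ and of the largest permitted relative bias $(1-u)/u$ of $\hat\sigma^2$. It is small precisely when one of these two quantities is small, which matches the two situations covered by Droge's theorem.

Any improvement on $C_p$ has a price in the adequate case.

**Theorem 3.2** *Let $F$ be normal. If $\hat m$ is asymptotically optimal whenever (2.2) holds and $\delta_n\equiv0$, then $\rho_P(\hat m)\ge1+H$ and $\rho_E(\hat m)\ge1+H$.*

### 3.2 Data-dependent penalties

One might hope to reach the minimax ratio by inserting a better variance estimate into (1.2). The next result shows that, in nested classes, this cannot improve on $\hat m_{\kappa^*}$ in probability.

**Theorem 3.3** *Let $M_n$ be nested and assume (2.5).*

*(i) If $\hat m$ minimizes $RSS(m)+\hat Ct_m$ for some data-dependent number $\hat C$, then $\rho_P(\hat m)\ge\rho_2$. This applies in particular to SH, to GFCV, and to GIC with any $a_n$.*

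*(ii) For FPE and GCV, both ratios are at least $1+H$.*

For $M_n^N$ there is thus a threshold at $u=1/2$. If $\hat\sigma^2$ overestimates $\sigma^2$ in expectation by a factor of at most two, then $\hat m_{\kappa^*}$ is minimax in probability. If a larger factor is permitted, $\hat m_P$ has a strictly smaller ratio than every procedure in Theorem 3.3.

Table 3.1: *Ratios for unrestricted bias ($u=0$)*

| $\gamma$ | minimax in the mean, $\rho_1$ | minimax in probability for $M_n^N$, $\rho_N$ | best $GC_p$, $\rho_2$ | $C_p$, $1+H$ | $\kappa^*$ |
|---|---|---|---|---|---|
| 0.10 | 1.143 | 1.187 | 1.203 | 1.222 | 1.831 |
| 0.25 | 1.366 | 1.457 | 1.549 | 1.667 | 1.646 |
| 0.50 | 2 | 2 | 2.414 | 3 | 1.414 |
| 0.75 | 4 | 4 | 4.646 | 7 | 1.215 |

## 4 Some related work

The framework, and the treatment of $C_p$ with a biased variance estimate, come from Droge (2003). That paper builds on Shibata (1981) and Li (1987); see also Shao (1997). These works give conditions under which the loss ratio tends to one. Our proof of Proposition 2.1 follows their use of Whittle's inequalities.

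The closest upper bounds that we know are those of Baraud, Giraud and Huet (2009), who treat normal errors with unknown variance and arbitrary $\mu$. Their risk bounds multiply the bias by $1+\mathrm{pen}(m)/(n-|m|)$. For FPE and $m=m_1$ this tends to $(1+\gamma)/(1-\gamma)$, which is our $1+H$ at $u=0$. Their bounds carry a further leading factor, about 3.42 in their application to FPE. They are nonasymptotic and cover much larger classes than ours, but they do not identify the best possible constant. Giraud (2008) obtains bounds involving $\tau_n^2$ for mixtures of least squares estimators.

Birgé and Massart (2007) proposed to calibrate a linear penalty from the slope of the residual sum of squares, and our $\bar\sigma^2$ is related to that idea. Arlot (2019, Theorem 1) proves first-order optimality of this calibration when a model of dimension at most $n/20$ has vanishing bias. He conjectures that the method fails if the bias neither vanishes nor levels off. Theorem 3.3 gives a worst-case limit for every such calibration, and Theorem 2.1 gives one for all procedures. Arlot (2008) showed that dimension-based penalties can be suboptimal for another reason, namely heteroscedasticity.

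That a random signal can imitate noise is a familiar device in lower bounds with unknown variance. Verzelen (2012), for instance, proves impossibility results of this kind for ultra-high-dimensional sparse regression. In Lemma A.2 we interchange signal and noise, which removes the need for normality when $u=0$. Minimax choices of the penalty were studied with other objectives by Droge (1993) and Foster and George (1994). To our knowledge, the constants $\rho_1$, $\rho_N$, $\rho_2$ and the reduction to (2.3) are new.

The results have three limitations. They are asymptotic, and the tuning constants in Subsection 2.2 were chosen for the proofs. They exclude classes of exponential size. Finally, they concern the loss at the design points, and the least favourable $\mu$ are irregular, as they would be with omitted covariates. Smoothness or replication can make $\sigma^2$ estimable, and prediction at new random covariates is a different problem, for which see Leeb (2008).

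## Appendix: Proofs

Statements involving $m$ are uniform over $M_n$, and $n$ is taken large. Put

$$X_m=\tfrac1n\|P_m\varepsilon\|^2-\sigma^2t_m,\qquad Y_m=\tfrac2n\varepsilon^T(I-P_m)\mu,\qquad W=\tfrac1n\|\varepsilon\|^2,$$

and $S_n(m)=\Delta_n(m)+\sigma^2(1-t_m)$. Then

$$L_n(m)=R_n(m)+X_m,\qquad RSS(m)=S_n(m)+W-\sigma^2-X_m+Y_m . \tag{A1}$$

Let $\Omega_n$ be the event that $|RSS(m)-S_n(m)|\le\xi_nS_n(m)$ and $|X_m|\le\xi_n\sigma^2$ for all $m$.

**Lemma A.1**

*(i) $\Pr(\Omega_n^c)$ decreases faster than any power of $n$, uniformly in $(\mu,\sigma)$.*

*(ii) Assume (2.2), fix $\eta>0$, and let $Z=\max_m(|X_m|+|Y_m|-\eta R_n(m))_+$. Then $EZ=o(r_n)$. In particular, $l_n/r_n\to1$ in probability.*

*(iii) Assume (2.2). If $RSS(\hat m)\le C\hat\sigma^2$ always holds for some constant $C$, then $E[L_n(\hat m);\Omega_n^c]=o(r_n)$.*

**Proof.** Theorem 2 of Whittle (1960) gives, for vectors $a$, symmetric matrices $D$ and natural numbers $j$,

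$$E(a^Te)^{2j}\le C\|a\|^{2j},\qquad E(e^TDe-\operatorname{tr}D)^{2j}\le C(\operatorname{tr}D^2)^j,$$

where $C$ depends only on $j$ and $F$. The $2j$-th moments of $X_m$, $Y_m$ and $W-\sigma^2$ are therefore at most constant multiples of $(\sigma^4t_m/n)^j$, $(\sigma^2\Delta_n(m)/n)^j$ and $(\sigma^4/n)^j$.

(i) We have $S_n(m)\ge\max\{\Delta_n(m),(1-\gamma_n)\sigma^2\}$. Markov's inequality and a union bound give $\Pr(\Omega_n^c)=O(n^{c-j/2})$ for every $j$.

(ii) Use $(x-a)_+\le x^{2j}a^{1-2j}$, valid for $x\ge0$ and $a>0$, with $j=q+1$. This gives

$$EZ\le Cn^{-1}\sum_m[nR_n(m)]^{-q}=o(1/n),$$

while $nr_n\to\infty$. The last claim follows from $|l_n-r_n|\le\eta r_n+Z$.

(iii) We have $L_n(\hat m)\le2RSS(\hat m)+2W$, so $EL_n(\hat m)^2=O(\tau_n^4)$. Also $\tau_n^2=O(1+r_n)=O(nr_n)$. Apply the Cauchy–Schwarz inequality and (i). □

Take $\mu=0$, $\sigma=1$ and an outcome $y$ in $\Omega_n$. Then $z_n=Py$ is a nonrandom vector with

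$$Pz_n=z_n,\qquad \tfrac1n\|z_n-P_mz_n\|^2=RSS(m)-RSS(m_1)=\gamma-t_m+o(1). \tag{A2}$$

**Proof of Proposition 2.1.** By (A1),

$$GC_p(m)-W=R_n(m)+(\kappa\hat\sigma^2-2\sigma^2)t_m-X_m+Y_m .$$

The function $t/(\delta_n+\sigma^2t)$ is nondecreasing in $t>0$, so

$$0\le\tau_n^2t_m/R_n(m)\le\tau_n^2\gamma_n/R_n(m_1)\to\gamma/A(v).$$

On $\Omega_n$, $(\kappa\hat\sigma^2-2\sigma^2)/\tau_n^2\to\kappa-2v$ uniformly. Moreover $\theta(v)=1+(\kappa-2v)\gamma/A(v)>0$. Let $\theta_-$ and $\theta_+$ be the smaller and the larger of $1$ and $\theta(v)$. For small $\eta>0$ we obtain on $\Omega_n$

$$(\theta_--2\eta)R_n(m)-Z\le GC_p(m)-W\le(\theta_++2\eta)R_n(m)+Z .$$

Comparing $\hat m_\kappa$ with a minimizer of $R_n$ gives

$$L_n(\hat m_\kappa)\le(1+\eta)\,\frac{(\theta_++2\eta)r_n+2Z}{\theta_--2\eta}+Z\qquad\text{on }\Omega_n .$$

Since $RSS(\hat m_\kappa)\le GC_p(m_1)\le(1+\kappa)\hat\sigma^2$, Lemma A.1 applies. Let $\eta\to0$. □

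We use three elementary properties of (2.3).

(a) $K_w(m)$ is affine and $k_w$ is concave in $w$. So a bound $K_w(m)\le\rho k_w$ for $w\in\{u,1\}$ extends to all $w\in[u,1]$. The same holds for averages over models.

(b) Replacing $\nu$ by $P\nu$ subtracts the same nonnegative constant from all $K_w(m)$. Hence $V_n(P\nu)\ge V_n(\nu)$.

(c) We have $|K_w(m)-K_{w'}(m)|\le|w-w'|$ and $k_w\ge\min\{1-w,A(w)\}-o(1)$.

**Proof of Lemma 2.1.** We first show that

$$\rho_1=1+\sup_{\max\{1,2u\}<s<2}\frac{\alpha(s)\beta(s)}{\alpha(s)+\beta(s)} . \tag{A3}$$

The reciprocal of the fraction is

$$\frac{A/\gamma}{s-2u}+\frac1{2-s}-1 .$$

This function is convex on $(2u,2)$. Its minimum there is $(\sqrt A+\sqrt\gamma)^2/[2(1-u)\gamma]-1$, attained when $2-s=2(1-u)/(1+\sqrt{A/\gamma})$. The minimizer is at least 1 exactly when $(1-2u)\gamma\le1/2$. Otherwise the supremum is approached as $s\downarrow1$, which gives $1+\alpha(1)=(1-u)/A$. This proves (A3). The same limit shows $\rho_1\ge\rho_0$ for $u<1/2$, and $\rho_0=1$ for $u\ge1/2$.

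(i) The difference $K_w(m^\circ)-K_w(m')=B(m^\circ)-B(m')+(1-2w)d$ is nonnegative at $w=u$ and nonpositive at $w=1$. Thus $d\ge0$. If $d=0$, then $m^\circ$ minimizes both $K_u$ and $K_1$, and (a) finishes the proof. If $d>0$, the difference equals $(s-2w)d$, and $2u\le s\le2$. Furthermore,

$$k_1\ge B(m^\circ)\ge(s-1)d,\qquad k_u\ge t_{m'}\Big[(1-u)\frac{1-t_{m'}}{t_{m'}}+u\Big]\ge(1-o(1))\frac{Ad}\gamma .$$

Consequently

$$\frac{K_u(m^\circ)}{k_u}\le1+\alpha(s)+o(1),\qquad\text{and}\qquad \frac{K_1(m')}{k_1}\le1+\beta(s)\ \text{ if }s>1. \tag{A4}$$

For $s>1$, the mixture has excess ratios at most $(1-\pi)\alpha+o(1)$ at $w=u$ and $\pi\beta$ at $w=1$. Here $(1-\pi)\alpha=\pi\beta=\alpha\beta/(\alpha+\beta)\le\rho_1-1$. For $s\le1$, the ratio is 1 at $w=1$ and at most $1+\alpha(1)+o(1)\le\rho_1+o(1)$ at $w=u$. Now use (a).

(ii) At $s=1+1/\rho_2$, both $1+\alpha(s)$ and $1+\beta(s)$ equal $\rho_2$. Using $m^\circ$ for $s$ up to this value and $m'$ for larger $s$, (A4) gives $V\le\rho_2$.

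For the lower bound, fix $s\in(\max\{1,2u\},2)$ and take $\nu_n=\sqrt{s-1}\,z_n$. By (A2),

$$K_1(m)=(s-1)\gamma+(2-s)t_m+o(1),\qquad K_u(m)=A+(s-2u)(\gamma-t_m)+o(1).$$

By (2.1), $k_1\to(s-1)\gamma$ and $k_u\to A$. Therefore

$$\frac{K_1(m)}{k_1}=1+\frac{t_m}\gamma\beta(s)+o(1),\qquad \frac{K_u(m)}{k_u}=1+\Big(1-\frac{t_m}\gamma\Big)\alpha(s)+o(1). \tag{A5}$$

For every $m$ it follows that

$$\frac{\alpha}{\alpha+\beta}\,\frac{K_1(m)}{k_1}+\frac{\beta}{\alpha+\beta}\,\frac{K_u(m)}{k_u}=1+\frac{\alpha\beta}{\alpha+\beta}+o(1). \tag{A6}$$

Together with (A3), this gives $V\ge\rho_1$.

(iii) Use the model $m^\circ$. By (c), $K_u(m^\circ)\le k_1+1-u$ and $k_u\ge\min\{1-u,A\}-o(1)$. □

The next lemma transfers lower bounds from (2.3) to the statistical problem.

**Lemma A.2** *Assume (2.5). Let $\nu_n=P\nu_n$ satisfy $\liminf k_1>0$, and let $\eta>0$. There are distributions $Q_n$ of $y$ under which $RSS(m)=(1+o_P(1))K_0(m)$ and, for every procedure $\hat m$ and $w\in\{u,1\}$,*

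$$Q_n\big(K_w(\hat m)/k_w>(1+\eta)\rho_P(\hat m)\big)\to0 . \tag{A7}$$

*If $\|\nu_n\|^2=O(n)$, then also*

$$\limsup_n E_{Q_n}K_w(\hat m)/k_w\le(1+\eta)\rho_E(\hat m). \tag{A8}$$

*For normal $F$, $Q_n=N(\nu_n,I)$.*

**Proof.** Let $e'$ be an independent copy of $e$, and fix a small $\zeta>0$. Put $\omega=u+\zeta$ if $w=u$, and $\omega=1-\zeta$ if $w=1$. Take $\sigma^2=\omega$ and the random mean $\mu=\nu_n+\sqrt{1-\omega}\,e'$. Then

$$y=\nu_n+\sqrt{1-\omega}\,e'+\sqrt\omega\,e$$

has the same distribution $Q_n$ for both values of $\omega$. This is clear for normal $F$, and for $u=0$ it follows by interchanging $e$ and $e'$. The components of $y-\nu_n$ are independent, identically distributed and standardized, with all moments finite. So Lemma A.1(i) gives the claim about $RSS$.

Let $\mathcal G_n$ be the set of vectors $\mu$ for which, for all $m$, the bias $\Delta_n(m)$ differs from $B(m)+(1-\omega)(1-t_m)$ by a relative error of at most $\xi_n$. Lemma A.1(i), with $\mu$ in the role of the data, gives $\Pr(\mu\in\mathcal G_n)\to1$.

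On $\mathcal G_n$ we have $R_n(m)=(1+o(1))K_\omega(m)$. These risks are bounded away from zero, so (2.2) holds with $q>c$. Since $B(m_1)=0$, we also have $v_n\ge\omega/(1+\xi_n)\ge u$. Thus every sequence chosen from the sets $\mathcal G_n$ belongs, with $\sigma^2=\omega$, to $\Theta_u$. The limit relations defining $\rho_P$ and $\rho_E$ therefore hold uniformly over $\mathcal G_n$.

For $\mu\in\mathcal G_n$ and on $\Omega_n$, we have $L_n(m)=(1+o(1))K_\omega(m)$. Moreover $|K_\omega(m)-K_w(m)|\le\zeta$, and $k_w$ is bounded away from zero. If $\zeta$ is small enough, it follows that

$$K_w(m)/k_w\le(1+\eta/2)\min\{L_n(m)/l_n,\ L_n(m)/r_n\}.$$

Integration over $\mu$ proves (A7). It also proves (A8), because $K_w(m)/k_w$ is then bounded and the exceptional events contribute $o(1)$. □

**Proof of Theorem 2.1.** (i) Fix an element of $\Theta_u$. Passing to subsequences, we may assume that $v_n\to v\in[u,1]$, and that either $r_n\le\xi_n^{1/2}$ for all $n$ or $r_n>\xi_n^{1/2}$ for all $n$. Let $D_n$ be the event that the procedures revert to $\hat m_2$. On $\Omega_n$, all remainder terms below have nonrandom bounds.

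*Step 1: approximation of the risk.* On $\Omega_n$ the true pair $(\mu,\sigma)$ fits. Hence $\bar\sigma\ge\sigma$ and $|\bar S(m)-S_n(m)|\le3\xi_nS_n(m)$. For $m=m_1$ this gives $\bar\sigma^2\le(1+3\xi_n)\tau_n^2$. So $w=\max\{u,\sigma^2/\bar\sigma^2\}$ lies in $[u,1]$ and satisfies $|w\bar\sigma^2-\sigma^2|\le3\xi_n\sigma^2$. Now

$$\bar\sigma^2K_w(m)=\bar S(m)+w\bar\sigma^2(2t_m-1),\qquad R_n(m)=S_n(m)+\sigma^2(2t_m-1).$$

We conclude that

$$|\bar\sigma^2K_w(m)-R_n(m)|\le3\xi_n\,(R_n(m)+2\sigma^2). \tag{A9}$$

*Step 2: the event $\Omega_n\setminus D_n$.* Suppose first that $r_n\le\xi_n^{1/2}$. Then $\delta_n\le r_n$ gives $1-w=O(\xi_n^{1/2})$. By (A9) and (c), $k_1\le k_w+1-w=O(\xi_n^{1/2})$, so the event is eventually empty.

Suppose now that $r_n>\xi_n^{1/2}$. Then (A1) and (A9) give

$$L_n(m)/r_n=(1+o(1))\,K_w(m)/k_w\qquad\text{on }\Omega_n. \tag{A10}$$

By (a) and Lemma 2.1(i), on $\Omega_n\setminus D_n$ we have

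$$L_n(\hat m_P)\le(V+o(1))\,r_n,\qquad E[L_n(\hat m_E)\mid y]\le(\rho_1+o(1))\,r_n .$$

*Step 3: the event $\Omega_n\cap D_n$.* If $v=1$, Proposition 2.1 gives $E(L_n(\hat m_2)/r_n-1)_+\to0$.

If $v<1$, then $r_n\ge\delta_n$ is bounded away from zero, so (A10) holds. On the present event, $B(m_1)\le k_1\le1/\ln n$. Hence $\hat\sigma^2/\bar\sigma^2\to1$, $\tau_n^2/\bar\sigma^2\to1$ and $w\to v$. It follows that

$$RSS(m)+2t_m\hat\sigma^2=(1+o(1))\,\bar\sigma^2\,(1+K_1(m)),$$

and therefore $K_1(\hat m_2)=o(1)$. By (c) and (A10),

$$L_n(\hat m_2)/r_n\le\max\{1,(1-v)/A(v)\}+o(1)\le\rho_0+o(1),$$

because $(1-v)/A(v)$ decreases in $v$.

*Step 4: conclusion.* Since $1\le\rho_0\le\rho_1\le V$, Lemma A.1(i) and (ii) give $\rho_P(\hat m_P)\le V$. For $\hat m_E$ it remains to treat $\Omega_n^c$. A minimizer $m$ of $K_u$ or $K_1$ satisfies $K_0(m)\le K_0(m_1)+2$, and $K_0(m_1)\ge1-\gamma_n$. As $\bar S=\bar\sigma^2K_0$, the fitting condition yields $RSS(m)\le C\hat\sigma^2$. Such a bound also holds for $\hat m_2$, so Lemma A.1(iii) applies.

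(ii) By (A7), $\rho_P(\hat m)\ge\limsup V_n(\nu_n)$ for every sequence admitted in Lemma A.2. Take $\nu_n=\sqrt{s-1}\,z_n$. Then (A3) and (A6) give $\rho_P(\hat m)\ge\rho_1$. Together with (A8), they also give $\rho_E(\hat m)\ge\rho_1$.

It remains to consider $V>\rho_1$. By (b), there are $\nu_n=P\nu_n$ with $V_n(\nu_n)\to V$ along a subsequence. Since $V>\rho_0$, Lemma 2.1(iii) keeps $k_1$ away from zero along that subsequence. For the other $n$ take $\nu_n=z_n$, for which $k_1\to\gamma$. This sequence is admitted in Lemma A.2, so $\rho_P(\hat m)\ge V$. □

**Proof of Theorem 2.2.** Denote the infimum by $\rho_T$ and the Hausdorff distance by $\chi_n$. The function $\varphi$ is nonincreasing. Also $K_u(m)\ge1-u+B(m)-bt_m$, with equality if $u\le1/2$.

*Upper bound.* If $b=0$, then $\varphi(\rho)=1-u+\gamma/\rho$, so $\rho_T=\rho_2\ge V$. Let $b>0$ and $\rho>\rho_T$, and by (b) assume $\nu=P\nu$. Then $k_u=K_u(m_1)=A+o(1)$. We distinguish three cases.

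If $k_1\ge\gamma/\rho$, use $m_1$, for which $K_1(m_1)/k_1\le\rho\gamma_n/\gamma$.

If $k_1\le\sqrt{\chi_n}$, use Lemma 2.1(iii). Here $\rho_0\le\rho$, because $1-u\le\varphi(\rho)\le\rho A$.

Otherwise choose $\tilde m$ with $|t_{\tilde m}-\lfloor(\rho-1)k_1\rfloor_T|\le\chi_n$, and let $m$ be the larger of $m^\circ$ and $\tilde m$. Then $B(m)\le B(m^\circ)\le k_1$. Hence

$$K_1(m)\le k_1+t_{\tilde m}\le(\rho+\sqrt{\chi_n})\,k_1,\qquad K_u(m)\le1-u+k_1-bt_{\tilde m}\le\varphi(\rho)+\chi_n\le\rho A+\chi_n .$$

In all cases $V_n(\nu)\le\rho+o(1)$, uniformly in $\nu$.

*Lower bound.* Let $1\le\rho<\rho'<\rho_T$. There is an $x\in[0,\gamma/\rho')$ with

$$1-u+x-b\lfloor(\rho'-1)x\rfloor_T>\rho'A .$$

By continuity at zero, we may take $x>0$. Choose $\nu_n=P\nu_n$ orthogonal to the second largest model, with $\|\nu_n\|^2=nx$. Then

$$B(m)=x\ \text{ for }m\ne m_1,\qquad B(m_1)=0,\qquad k_1\to x,\qquad k_u\le A+o(1). \tag{A11}$$

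For $m_1$ we have $K_1(m_1)/k_1\to\gamma/x>\rho'$. Any other model with $K_1(m)\le\rho k_1$ has $t_m\le(\rho-1)x+o(1)$. The point of $T$ nearest to $t_m$ is then at most $(\rho'-1)x$, so $t_m\le\lfloor(\rho'-1)x\rfloor_T+\chi_n$. This gives $K_u(m)>\rho'A-\chi_n>\rho k_u$. Thus $V\ge\rho$. □

**Proof of Corollary 2.1.** For $x<\gamma/\rho$ we have $(\rho-1)x<\gamma$. So if $b=0$ or $T=\{0,\gamma\}$, then $\varphi(\rho)=1-u+\gamma/\rho$, which gives $V=\rho_2$.

For $T=[0,\gamma]$ and $b>0$,

$$\varphi(\rho)=1-u+\frac\gamma\rho\big(1-b(\rho-1)\big)_+ .$$

Use $A=1-u-b\gamma$ and $AH=(1+b)\gamma$. The condition $\varphi(\rho)\le\rho A$ then says that $\rho\ge(1-u)/A$ and $\rho(\rho-1)\ge H$. Both inequalities are strict at $\rho_2$, since $A\rho_2>1-u$ and $A\rho_2(\rho_2-1)=(1+b\rho_2)\gamma$. □

**Proof of Proposition 2.2.** Let block $j$ have size $nd_j$. By orthogonality, adding it to a model lowers $K_w$ by $(s_j-2w)d_j$, where $s_j\ge1$ depends only on $\nu$ and $j$. We may let $m^\circ$ contain the blocks with $s_j>2$, and $m'$ those with $s_j>2u$. If $d=0$, then $V_n(\nu)=1$. Otherwise $s$ is the weighted mean of the $s_j$ over $m'\setminus m^\circ$.

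Add these blocks to $m^\circ$ in decreasing order of $s_j$, stopping before the added relative dimension exceeds $\pi d$. Call the resulting model $m$ and the added relative dimension $\pi'd$. Then

$$0\le(\pi-\pi')d\le\max_jd_j=o(1),\qquad K_w(m)\le K_w(m^\circ)-\pi'(s-2w)d .$$

At $w=1$ the last bound is at most the mixture in Lemma 2.1(i), since $s\le2$. At $w=u$ it exceeds that mixture by $o(1)$, and $k_u$ is bounded away from zero. Hence $V\le\rho_1$, and Lemma 2.1(ii) gives equality. □

**Proof of Theorem 3.1.** The function $\theta$ is linear fractional, hence monotone on $[0,1]$, and $\theta(1)=\kappa-1$. Since $A(v)\le1-v+\gamma$, we also have $\theta(v)\ge\min\{1,\kappa-1\}$. The stated maximum is therefore the supremum of $\max\{\theta,1/\theta\}$ over $(u,1)$. Proposition 2.1, applied along subsequences, and Lemma A.1(ii) show that it bounds both ratios from above.

For the converse, fix $v\in(u,1)$ and $s>1$ with $s\ne\kappa$. Take $\sigma^2=v$ and $\mu=\sqrt{s-v}\,z_n+\mu'$, where $P\mu'=0$ and $\|\mu'\|^2=(1-v)(n-p_n)$. Then $\tau_n^2=1$, $v_n=v$, and

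$$R_n(m)=A(v)+(s-2v)(\gamma-t_m)+o(1),\qquad GC_p(m)=1+(s-1)\gamma+(\kappa-s)t_m+o_P(1).$$

The risks are bounded away from zero, so these parameters belong to $\Theta_u$. The selected $t_m$ tends in probability to 0 if $s<\kappa$, and to $\gamma$ if $s>\kappa$. Both ratios are thus at least $1+(s-2v)\gamma/A(v)$ in the first case, and at least its reciprocal in the second. Letting $s\to\kappa$ from either side gives the lower bounds $\theta(v)$ and $1/\theta(v)$.

Finally, the first entry of the maximum increases in $\kappa$, the last one decreases, and both equal $\rho_2$ at $\kappa^*$. The middle entry is below 1 there. □

**Proof of Theorem 3.2.** Take $\nu_n=\sqrt{s-1}\,z_n$ with $\max\{1,2u\}<s<2$. Then $Q_n=N(\nu_n,I)$ is the distribution of the data for $\mu=\nu_n$ and $\sigma=1$. For these parameters $\delta_n=0$, $R_n=K_1$, and (2.2) holds. By (A5), asymptotic optimality forces $t_{\hat m}\to0$ in $Q_n$-probability. Hence $K_u(\hat m)/k_u\to1+\alpha(s)$ in $Q_n$-probability. Apply Lemma A.2 and let $s\uparrow2$, noting that $\alpha(2)=H$. □

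**Proof of Theorem 3.3.** Take $\nu_n$ as in (A11), with $0<x<\gamma$. Under $Q_n$,

$$RSS(m)=1-t_m+x\,\mathbf 1\{m\ne m_1\}+o_P(1).$$

(i) The point $(t_{\hat m},RSS(\hat m))$ lies on or below the chord joining the points of the smallest and the largest model. At $t$, this chord has height $1-t+x(1-t/\gamma)+o_P(1)$. Hence $t_{\hat m}\mathbf 1\{\hat m\ne m_1\}=o_P(1)$.

Choose $x=\gamma/\rho_2$. If $\hat m=m_1$, then $K_1(\hat m)/k_1=\rho_2+o(1)$. Otherwise

$$K_u(\hat m)/k_u\ge(1-u+x)/A-o_P(1)=\rho_2-o_P(1).$$

So (A7) gives $\rho_P(\hat m)\ge\rho_2$.

For SH, GFCV and GIC the function $\ln\psi$ is concave. Thus $\ln RSS+\ln\psi(t)$ is concave in $(t,RSS)$ and lies below its tangent plane at the selected model. That model therefore also minimizes $RSS(m)+\hat Ct_m$ with $\hat C=(\ln\psi)'(t_{\hat m})RSS(\hat m)$. This remains true if $RSS(\hat m)=0$.

(ii) For FPE and GCV we have $\psi(t)\ge(1+t)/(1-t)$. The criterion is thus at least $1+t_m+x\mathbf 1\{m\ne m_1\}+o_P(1)$, while at the smallest model it tends to $1+x$. Since $x<\gamma$, this forces $t_{\hat m}=o_P(1)$. By Lemma A.2, both ratios are at least $(1-u+x)/A$, which tends to $1+H$ as $x\uparrow\gamma$. □

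## References

Akaike, H. (1970). Statistical predictor identification. *Ann. Inst. Statist. Math.* **22**, 203–217.

Arlot, S. (2008). Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141.

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.* **160**(3), 1–106.

Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* **37**, 630–672.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33–73.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* **31**, 377–403.

Droge, B. (1993). On finite-sample properties of adaptive least squares regression estimates. *Statistics* **24**, 181–203.

Droge, B. (1996). Some comments on cross-validation. In: *Statistical Theory and Computational Aspects of Smoothing* (Eds. W. Härdle and M.G. Schimek), Physica, Heidelberg, 178–199.

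Droge, B. (2003). Asymptotic properties of model selection procedures in linear regression. SFB 373 Discussion Paper 2003,28, Humboldt University, Berlin.

Foster, D.P. and George, E.I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22**, 1947–1975.

Giraud, C. (2008). Mixing least-squares estimators when the variance is unknown. *Bernoulli* **14**, 1089–1107.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* **14**, 661–690.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958–975.

Mallows, C.L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *Ann. Statist.* **12**, 758–765.

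Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica* **7**, 221–264.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* **68**, 45–54.

Shibata, R. (1983). Asymptotic mean efficiency of a selection of regression variables. *Ann. Inst. Statist. Math.* **35**, 415–423.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* **6**, 38–90.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302–305.
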